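# Saturation and Sharp Error Bounds for the Weak Pre-Orthogonal Greedy Algorithm on the Polydisc

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pre-orthogonal greedy algorithm (Pre-OGA) on the product-Szegő dictionary extends adaptive Fourier decomposition from the disc to the polydisc. In one variable it converges geometrically on every polynomial, for every weakness parameter $t\in(0,1]$. This paper shows that this fails in two or more variables. The results are: (i) for every $t<1$ there is a linear polynomial on which a realization of the algorithm converges no faster than a power of $n$; (ii) for the monomial $z_1^m$, $m\ge1$, and all sufficiently small $t$, the worst-case error has exact order $n^{-1/2-1/(2m)}$; and (iii) for every $t\le1$, the rate $n^{1/2-1/p}$, with $p>0$ and $2m/(2m+1)\le p\le1$, holds for $\ell^p$ sums of kernels and their derivatives up to order $m$, taken in one direction at each point of an $H^\infty$-interpolating sequence. Whether the exact algorithm, $t=1$, also saturates is left open.

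## I. Introduction

This paper concerns the speed of adaptive Fourier decomposition (AFD) in several variables. On the disc, AFD expands a signal in a Takenaka–Malmquist system whose parameters are selected one at a time [1]. Qian [2] identified it with a general Hilbert space procedure, Pre-OGA, and applied that procedure to the product-Szegő dictionary. At each step, Pre-OGA orthonormalizes every candidate against the elements already chosen. It then selects a candidate whose correlation with the signal is at least $t$ times the supremum. For $t<1$ this is the weak algorithm, WPre-OGA.

Gao, Qian, Temlyakov and Cao [3] found 2D-Pre-OGA to be the best of five methods on a test image. They also pointed out that optimality at each step does not guarantee the fastest convergence. The error bounds in [2], [3] have the classical order $n^{-1/2}$ [4], [5], multiplied by *a posteriori* factors that depend on the realization; see [6] for Banach spaces. These bounds leave open how fast the algorithm is on a smooth or sparse signal.

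Faster rates are known in other settings. For the orthogonal greedy algorithm on compact dictionaries they follow from entropy estimates [7], [8]. In kernel interpolation, Pre-OGA is called the $f/P$-greedy algorithm [9]. Karvonen and Santin [10] recently obtained rates beyond $n^{-1/2}$ for it, for Sobolev kernels and targets generated by suitable doubling measures. These results do not apply here, since the Szegő kernel is unbounded and its normalized dictionary is not compact.

Our main result, Theorem 3, is that WPre-OGA saturates on the polydisc $\mathbb D^d$, $d\ge2$. For every $t<1$, however close to one, there are a signal $\lambda+z_1$ and a realization whose error is at least $cn^{-\beta}$ for all $n$. The Fourier series of this signal has two terms. Thus no smoothness assumption can guarantee arbitrarily high algebraic rates.

Theorem 2 determines the worst-case order on $z_1^m$ when $t$ is small, depending on $m$. It is $n^{-s_m}$, where
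$$s_m=\frac12+\frac1{2m}.$$
Hence no exponent larger than $1/2$ holds for all polynomials and all $t$. The upper bound is a case of Theorem 1, which covers separated sums of directional derivatives of kernels and includes the exact algorithm.

Both lower bounds are proved in two forms. One uses a single infinite realization with repeated parameters, as allowed in [2], [3]. The other uses, for each $n$, a realization with distinct dictionary elements only.

The obstruction can be seen in a simple example. Suppose that the orthogonal complement of the selected elements is generated by $z^2$ and a Blaschke product $B(w)$. The remainder of $z$ is then a multiple of $zB(w)$. Since
$$|zB|\le |B|^{1/2}\max(|z|^2,|B|),$$
this remainder is almost invisible to the selection principle wherever $|B|$ is small. The main work is to keep the algorithm in such states while making every selection almost maximal.

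Several ingredients are familiar. The inequality above reflects integral dependence over an ideal [14]. Circles of equally spaced zeros go back at least to Horowitz [13]. The proof of Theorem 1 uses the recursion of [4] and the classical random-sign argument for interpolating sequences [12]. Its comparison of total gain with single gains is in the spirit of [11].

Section II sets up the algorithm, and Section III proves the upper bounds. Sections IV and V contain the two constructions. Section VI concludes.

## II. Pre-OGA in Terms of Submodules

### A. Realizations

Let $H^2=H^2(\mathbb D^d)$, with reproducing kernels
$$K_a(z)=\prod_{l=1}^d(1-\overline{a_l}z_l)^{-1}.$$
The product-Szegő dictionary consists of the functions $K_a/\|K_a\|$. A *submodule* will mean a closed subspace $I$ of finite codimension with $H^\infty I\subset I$. Its orthogonal projection is $P_I$.

A *kernel atom* of $I$ is a vector $P_IK_a/\|P_IK_a\|$ with $P_IK_a\ne0$. A *limit atom* is a norm limit of unimodular multiples of kernel atoms whose parameters converge in $\mathbb D^d$. Limit atoms include the kernel atoms and the orthonormalized directional derivatives that arise from repeated parameters in [3, Section II-C]. Put
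$$\Gamma(f,I)=\sup\{|\langle f,\xi\rangle|:\ \xi\text{ is a kernel atom of }I\}.$$

A *$t$-realization* for $f$ is a sequence $I_0=H^2$, $I_n=I_{n-1}\ominus\mathbb C\xi_n$, where $\xi_n$ is a limit atom of $I_{n-1}$ and
$$|\langle f,\xi_n\rangle|\ge t\,\Gamma(f,I_{n-1}).\tag{1}$$
It is *simple* if every $\xi_n$ is a kernel atom. The remainder after $n$ steps is $f_n=P_{I_n}f$. We call $|\langle f,\xi_n\rangle|$ the *gain* of the step. Its square is $\|f_{n-1}\|^2-\|f_n\|^2$.

A unit vector $\xi\in I$ is an *eigenvector of $I$ at* $a\in\mathbb D^d$ if
$$\langle\psi G,\xi\rangle=\psi(a)\langle G,\xi\rangle,\qquad G\in I,\ \psi\in H^\infty.\tag{2}$$
In that case $I\ominus\mathbb C\xi$ is a submodule. Limit atoms are eigenvectors, so all the $I_n$ are submodules. Let $\Gamma^*(f,I)$ be the supremum of $|\langle f,\xi\rangle|$ over all eigenvectors. Both $\Gamma$ and $\Gamma^*$ are seminorms in $f$, and
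$$\Gamma(f,I)\le\Gamma^*(f,I)\le\|P_If\|.$$
We write $\Gamma^\#$ in statements that hold for either.

**Remark 1.** For $d=1$ we have $I_n=BH^2$ with a finite Blaschke product $B$. Then $f_n=Bg$, where $g$ is the analytic projection of $\overline Bf$. If $f$ is a polynomial of degree at most $m$, so is $g$. Therefore
$$\Gamma(f,I_n)=\sup_a\sqrt{1-|a|^2}\,|g(a)|\ge c_m\|f_n\|,$$
and every $t$-realization converges geometrically.

**Remark 2.** Lower bounds need only be proved for $d=2$. Suppose that $f$ depends on $z_1,z_2$ and that the other coordinates of all selected parameters vanish. The remainders are then the same as for $d=2$. Making the other coordinates of a candidate $a$ nonzero leaves $f_n(a)$ unchanged and cannot decrease $\|P_{I_n}K_a\|$. Hence $\Gamma$ is unchanged.

### B. Tools on the Bidisc

For $d=2$ the variables are $(z,w)$, and $H^2_w$ is the Hardy space in $w$. For $b\in\mathbb D$, put
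$$y(b)=1-|b|^2,\quad k_b(w)=\frac1{1-\bar bw},\quad e_b=\sqrt{y(b)}\,k_b,\quad \varphi_b(w)=\frac{b-w}{1-\bar bw}.$$
If $\xi$ is an eigenvector at $(\zeta,\omega)$, then (2) with $\psi=k_\omega$ gives
$$|\langle G,\xi\rangle|\le\|G\|_\infty\sqrt{y(\omega)},\qquad G\in I\cap H^\infty.\tag{3}$$

**Lemma 1.** *If $I^+\subset I$ are submodules, then*
$$\Gamma^\#(f,I)\le\|P_If-P_{I^+}f\|+\Gamma^\#(f,I^+).$$

*Proof.* For a kernel atom or eigenvector $\xi$ of $I$, write
$$\langle f,\xi\rangle=\langle P_If-P_{I^+}f,\xi\rangle+\langle f,P_{I^+}\xi\rangle.$$
The vector $P_{I^+}\xi$ has norm at most one. If nonzero, it is a multiple of a vector of the same kind for $I^+$. ∎

The next lemma removes repeated parameters from a finite part of a construction.

**Lemma 2.** *Let $0<t<1$. Let $I_0=H^2$ and $I_j=I_{j-1}\ominus\mathbb C\xi_j$, where the $\xi_j$ are eigenvectors satisfying*
$$|\langle f,\xi_j\rangle|>t\,\Gamma^*(f,I_{j-1}),\qquad 1\le j\le n.$$
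*Let $a_1^\delta,\dots,a_n^\delta$ be distinct points of $\mathbb D^2$, and let $I_j^\delta$ consist of the functions vanishing at the first $j$ of them. Suppose that $P_{I_j^\delta}\to P_{I_j}$ in operator norm as $\delta\to0$, for each $j$. Then, for small $\delta$, these points begin a simple $t$-realization, with strict inequality in (1) during the first $n$ steps.*

*Proof.* The gains converge. It therefore suffices to show that
$$\limsup_{\delta\to0}\Gamma(f,I_j^\delta)\le\Gamma^*(f,I_j).$$
Take kernel atoms $\xi^\delta$ of $I_j^\delta$, with parameters $a^\delta$. Along a subsequence, $a^\delta\to a$ in the closed bidisc and $\xi^\delta\to\xi$ weakly.

If $a$ is a boundary point, the normalized kernels tend weakly to zero. Since $I_j^\perp$ is finite-dimensional, their components in $(I_j^\delta)^\perp$ tend to zero in norm. Hence $\xi=0$.

If $a\in\mathbb D^2$, then $\xi\in I_j$ and $\|\xi\|\le1$. Applying (2) for $\xi^\delta$ to $P_{I_j^\delta}G$, with $G\in I_j$, shows that $\xi$ satisfies (2).

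In both cases $|\langle f,\xi\rangle|\le\Gamma^*(f,I_j)$. ∎

## III. Error Bounds Beyond $n^{-1/2}$

Call $g\in H^2$ a *directional jet of order at most $m$ at $a$* if
$$\langle G,g\rangle=\sum_{i=0}^m c_i\,\partial_v^iG(a),\qquad G\in H^2,$$
for some scalars $c_i$ and one direction $v\in\mathbb C^d\setminus\{0\}$. For $m=0$ these are the multiples of $K_a$. The monomial $z_1^m$ is such a jet at the origin.

A finite or infinite sequence $(a_j)$ is *interpolating with constant $\Lambda$* if every sequence of values of modulus at most one is taken at the $a_j$ by a function of $H^\infty$ norm at most $\Lambda$. We put $s_0=\infty$.

**Theorem 1.** *Let $d\ge1$ and $m\ge0$. Let $s$ be finite, with $1/2\le s\le s_m$, and put $1/p=s+1/2$. Suppose that $(a_j)$ is interpolating with constant $\Lambda$, that $g_j$ is a directional jet of order at most $m$ at $a_j$, and that*
$$f=\sum_jg_j,\qquad N=\Big(\sum_j\|g_j\|^p\Big)^{1/p}<\infty.$$
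*Then every $t$-realization, $0<t\le1$, satisfies*
$$\|f_n\|\le C(d,m,s,\Lambda)\,N\,(t^2n)^{-s},\qquad n\ge1.$$

The algorithm searches the whole dictionary. No separation is assumed of the parameters that it selects.

### A. Estimation for One Jet

**Lemma 3.** *Let $g$ be a directional jet of order at most $m$, let $I$ be a submodule, and let $F\in I$. Then*
$$|\langle F,g\rangle|\le C(d,m)\,\Gamma(F,I)\,\|g\|^{m/(m+1)}\|P_Ig\|^{1/(m+1)}.$$

*Proof.* We may assume that $\|g\|=1$ and $\eta=\|P_Ig\|>0$. Scale $v$ so that $\max_l|v_l|/(1-|a_l|)=1/2$, and put
$$\widetilde G(\zeta)=G(a+\zeta v)/\|K_a\|.$$
Then $|\widetilde G(\zeta)|\le2^d\|G\|$ for $|\zeta|\le1$. There is a polynomial $Q$ of degree at most $m$ such that $\langle G,g\rangle=[\zeta^m](Q\widetilde G)$, where $[\zeta^i]$ denotes a Taylor coefficient.

Let $l$ attain the maximum above, and put $\phi=(z_l-a_l)/(1-\overline{a_l}z_l)$. On the line $a+\zeta v$,
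$$\kappa\zeta=\frac{\phi}{1+\overline{a_l}\phi},\qquad \kappa=\frac{v_l}{1-|a_l|^2},\qquad|\kappa|\ge\frac14.$$
Hence $\chi=\kappa^{-1}\sum_{i=0}^m(-\overline{a_l})^i\phi^{i+1}$ satisfies $\|\chi\|_\infty\le4(m+1)$ and $\chi(a+\zeta v)=\zeta+O(\zeta^{m+1})$. Consequently,
$$[\zeta^{m-i}](Q\widetilde G)=\langle\chi^iG,g\rangle,\qquad0\le i\le m.\tag{4}$$

First take $G=K_a/\|K_a\|$. Then $1/\widetilde G$ is a polynomial whose coefficients are bounded in terms of $d$. By (4), the coefficients of $Q$ are bounded in terms of $d$ and $m$.

Next take $G\in I$ with $\|G\|\le1$. By (4), the first $m+1$ coefficients of $Q\widetilde G$ are $O(\eta)$. The others are $O(1)$. Thus $|Q\widetilde G|\le C\eta$ on the circle $|\zeta|=\rho=\eta^{1/(m+1)}/2$. Taking the supremum over $G$ gives
$$|Q(\zeta)|\,\frac{\|P_IK_{a+\zeta v}\|}{\|K_a\|}\le C\eta,\qquad|\zeta|=\rho.$$
Since $|F(x)|\le\Gamma(F,I)\|P_IK_x\|$, Cauchy's estimate yields
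$$|\langle F,g\rangle|\le C\,\Gamma(F,I)\,\eta\rho^{-m},$$
which is the assertion. ∎

### B. Proof of Theorem 1

Fix a polynomial $\pi$ with $\pi(\pm1)=\pm1$ whose derivatives of orders $1,\dots,m$ vanish at $\pm1$. Given signs $\epsilon_j$, interpolate them by $\phi$ with $\|\phi\|_\infty\le\Lambda$, and put $\psi=\pi\circ\phi$. For $G\in I_n$,
$$\Big\langle G,\sum_j\epsilon_jg_j\Big\rangle=\langle\psi G,f\rangle=\langle\psi G,f_n\rangle.$$
Hence $\|\sum_j\epsilon_jP_{I_n}g_j\|\le C\|f_n\|$. Averaging over the signs gives
$$\sum_j\|P_{I_n}g_j\|^2\le C\|f_n\|^2.\tag{5}$$

Put $\theta=1-1/(2s)$, so that $0\le\theta\le1/(m+1)$ and $p=2(1-\theta)/(2-\theta)$. We use Lemma 3, the inequality $\|P_{I_n}g_j\|\le\|g_j\|$, Hölder's inequality and (5):
$$
\begin{aligned}
\|f_n\|^2=\sum_j\langle f_n,g_j\rangle
&\le C\,\Gamma(f,I_n)\sum_j\|g_j\|^{1-\theta}\|P_{I_n}g_j\|^\theta\\
&\le C\,\Gamma(f,I_n)\,N^{1-\theta}\|f_n\|^\theta.
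\end{aligned}
$$
Let $x_n=(\|f_n\|/N)^{1/s}$. By (1) and $2s\ge1$,
$$x_{n+1}\le x_n(1-ct^2x_n)^{1/(2s)}\le x_n\Big(1-\frac{ct^2}{2s}x_n\Big).$$
As long as the remainder is nonzero, $1/x_n$ therefore increases by at least $ct^2/(2s)$ at each step. This proves the theorem. ∎

## IV. The Exact Order on a Monomial

**Theorem 2.** *Let $d\ge2$, $m\ge1$ and $f=z_1^m$. Every $t$-realization, $0<t\le1$, satisfies $\|f_n\|\le C(d,m)(t^2n)^{-s_m}$. Conversely, there are $t_m,c>0$ such that, for $0<t\le t_m$:*

*(a) one $t$-realization satisfies $\|f_n\|\ge cn^{-s_m}$ for all $n\ge1$;*

*(b) for each $n\ge1$, some simple $t$-realization satisfies $\|f_n\|\ge cn^{-s_m}$.*

The upper bound is Theorem 1 for a single jet. We prove the lower bounds for $d=2$. Constants in this section depend only on $m$.

### A. The Parameters

Put $\tau=2^{-1/(2m)}$. For $i\ge1$, *level $i$* consists of the roots of
$$w^{2^i}=\tau\exp\Big(\frac{2\pi\sqrt{-1}\,l}{m+1}\Big),\qquad l=0,\dots,m.$$
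We call $l$ the *label* of the root. List all these points level by level. A point $b$ of level $i$ has $y(b)\asymp2^{-i}$.

Fix distinct numbers $\alpha_0,\dots,\alpha_m\in[1/2,1)$. For each point $b$ of the list, with label $l$, perform a *run* of $m+2$ steps. These steps impose successively the conditions
$$G(\alpha_l,b)=0,\quad G(0,b)=0,\quad\partial_zG(0,b)=0,\quad\dots,\quad\partial_z^mG(0,b)=0.\tag{6}$$
All the conditions are linearly independent. Each step selects a limit atom, the derivatives being obtained from $(\zeta,b)$ as $\zeta\to0$.

After a number of complete runs, let $B_l$ be the product of the $\varphi_b$ over the used points with label $l$, and put $B=\prod_lB_l$. Let $I'$ be the space of functions vanishing at the used points $(\alpha_l,b)$. The current submodule and remainder are
$$I=\bigoplus_{j=0}^mz^jBH^2_w\ \oplus\ z^{m+1}I',\qquad P_If=\overline{B(0)}\,z^mB.\tag{7}$$

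We need two estimates for these products. First, if all levels below $i$ are complete, then
$$|B_l(w)|\le C\,(2^iy(w))^{-1/(2m)}.\tag{8}$$
To see this, put $x=1-|w|$. The estimate is trivial if $x\le2^{1-i}$. Otherwise, let $j_0\ge1$ be the least integer with $2^{j_0}x\ge1$. Level $j$ contributes to $B_l$ a factor of modulus at most $\tau+|w|^{2^j}$. Hence
$$|B_l(w)|\le\prod_{j=j_0}^{i-1}\big(\tau+e^{-2^{j-j_0}}\big)\le C\tau^{i-j_0},$$
and (8) follows from $2^{j_0}\le2/x$.

Second, the next point $b$ of the list satisfies
$$|B(b)|\ge c.\tag{9}$$
Indeed, level $j$ is the solution set of $w^{N_j}=\varrho$, where $N_j=(m+1)2^j$ and $\varrho=\tau^{m+1}$. Let $b$ belong to level $i$. A level $j<i$ contributes to $|B(b)|$ at least
$$\frac{\varrho^{\vartheta}-\varrho}{1-\varrho^{1+\vartheta}},\qquad\vartheta=2^{j-i}.$$
These numbers are positive and equal to $1-O(\vartheta)$, so their product is bounded below. All the other points of level $i$ together contribute
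$$\frac{y(b)N_i|b|^{N_i-1}}{1-\varrho^2}\ge\varrho.$$
Omitting the unused ones only increases the product. This proves (9).

### B. The Gains

Consider the run at a point $b$ of level $i$ and label $l$, starting from (7). Write $\alpha=\alpha_l$ and $x_j=z^jBe_b$ for $0\le j\le m$. Up to nonzero factors, the functionals in (6) are represented in $I$ by $v_0,x_0,\dots,x_m$, where
$$v_j=\sum_{r=j}^m\alpha^rx_r+\kappa x_{m+1},\qquad
\kappa=\frac{\alpha^{m+1}\sqrt{y(b)}\,\|P_{I'}K_{(\alpha,b)}\|}{|B(b)|}.$$
Here $x_{m+1}$ is a unit vector in $z^{m+1}I'$, so $x_0,\dots,x_{m+1}$ are orthonormal. Since $Be_b\in I'$, we have $\kappa\ge\alpha^{m+1}$. By (9), $\kappa\le C$.

The selected atoms are the normalizations of $v_0$ and of
$$x_j-\alpha^jv_j/\|v_j\|^2,\qquad0\le j\le m.$$
The latter vectors have norm at most one. Their $x_m$-coordinates are $-\alpha^{j+m}/\|v_j\|^2$ for $j<m$, and $\kappa^2/\|v_m\|^2$ for $j=m$. The $x_m$-coordinate of the first atom is $\alpha^m/\|v_0\|$. All these numbers are bounded away from zero.

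The signal is orthogonal to $x_j$ for $j\ne m$, and $|\langle f,x_m\rangle|=|B(0)|\sqrt{y(b)}$. Thus every gain in the run is at least
$$c\,|B(0)|\,2^{-i/2}.\tag{10}$$

### C. The Competing Selections

Let $I$ be as in (7), with all levels below $i$ complete. Put $\Pi(z)=\prod_l(z-\alpha_l)$ and $\Pi_l=\Pi/(z-\alpha_l)$. The functions $B$, $z^{m+1}\Pi$ and $z^{m+1}\Pi_lB_l$ belong to $I$.

Let $\xi$ be an eigenvector at $(\zeta,\omega)$, and put $X=|\langle B,\xi\rangle|/\sqrt{y(\omega)}$. By (2) and (3), we have $X\le1$ and
$$|\zeta^{m+1}\Pi(\zeta)|X\le C|B(\omega)|,\qquad
|\zeta^{m+1}\Pi_l(\zeta)|X\le C|(B/B_l)(\omega)|.$$
If $|\zeta|\le1/4$, the first inequality gives $|\zeta|^mX\le C|B(\omega)|^{m/(m+1)}$. If $|\zeta|>1/4$, the second gives $X\le C\max_l|(B/B_l)(\omega)|$, because the $\Pi_l$ have no common zero. In either case (8) yields $|\zeta|^mX\le C(2^iy(\omega))^{-1/2}$. Therefore
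$$\Gamma^*(f,I)\le C\,|B(0)|\,2^{-i/2}.\tag{11}$$

The whole run at $b$ removes the energy $|B(0)|^2y(b)$. Apply (11) to the submodule at the end of the run, and then use Lemma 1. It follows that the bound (11), with a larger constant, holds at every stage of the run. By (10), every gain is then strictly larger than $t_m\Gamma^*$, for some $t_m\in(0,1)$.

Each level multiplies $|B(0)|$ by $\tau^{m+1}=2^{-s_m}$. If step $n$ belongs to level $i$, then $n\ge2^{i-1}$, and so
$$\|f_n\|\ge2^{-is_m}\ge(2n)^{-s_m}.$$
This proves (a).

For (b), replace the last $m+1$ conditions in (6) by vanishing at $(j\delta,b)$, $0\le j\le m$. Divided differences converge to derivatives, so the corresponding projections converge in norm. Lemma 2 completes the proof. ∎

## V. Saturation for Every Weakness Parameter $t<1$

The preceding construction loses a fixed factor in each selection. We now make that loss arbitrarily small.

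**Theorem 3.** *Let $d\ge2$ and $0<t<1$. There are $\lambda,c,\beta>0$, depending only on $t$, such that the following hold for $f=\lambda+z_1$:*

*(a) one $t$-realization satisfies $\|f_n\|\ge cn^{-\beta}$ for all $n\ge1$;*

*(b) for each $n\ge1$, some simple $t$-realization satisfies $\|f_n\|\ge cn^{-\beta}$.*

*One can take $\beta\le C(1-t)^{-6}$, where $C$ is an absolute constant.*

We work with $d=2$ and $f=\lambda+z$. After an initial phase, the remainder will consist of a large, almost invisible multiple of $zB(w)$ and a small part that is close to one atom. The small part determines where the next almost maximal selection lies. We move it around the disc by slightly tilting the directional derivatives.

### A. States and Moves

Let $B$ and $D$ be finite products of factors $\varphi_b$ with $b\ne0$. Let
$$q(w)=\sum_c\frac{\overline{\sigma_c}\,y(c)\,c}{c-w},$$
where $c$ runs over the distinct zeros of $B$ and the $\sigma_c$ are complex *weights*. On the unit circle, $\|q\|_\infty\le2\sum_c|c\sigma_c|$. The *state* $I(B,D,q)$ is the space of functions
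$$G=B\big[Dh_0+z(qh_0+h_1)\big]+z^2R,\qquad h_0,h_1\in H^2_w,\quad R\in H^2.\tag{12}$$
It is closed and contains $B^2DH^2+z^2H^2$. Multiplication by $\psi=\psi_0(w)+z\psi_1(w)+\cdots$ acts as
$$(h_0,h_1)\longmapsto(\psi_0h_0,\ \psi_0h_1+\psi_1Dh_0).\tag{13}$$
Thus every state is a submodule, and $I(1,1,0)=H^2$. We use two kinds of move at a point $b\ne0$.

The *single move at $b$* is one step, which imposes $h_0(b)=0$. Writing $h_0=\varphi_b\tilde h_0$ shows that it replaces $D$ by $D\varphi_b$ and each $\sigma_c$ by $\sigma_c\overline{\varphi_b(c)}$.

The *double move $(b,\sigma)$* consists of two steps. In the coordinates (12) of the initial state, they impose successively
$$h_0(b)=0,\qquad h_1(b)+\gamma h_0'(b)=0,\qquad\text{where }\gamma=\bar\sigma\,y(b)\,b.\tag{14}$$
The second condition says that $h_1-\gamma h_0/(b-w)$ vanishes at $b$. Hence the resulting state is
$$I\big(B\varphi_b,\ D,\ q+\gamma/(b-w)\big).$$
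In particular, the weight at $b$ increases by $\sigma$.

By (13), all these steps select eigenvectors at $(0,b)$. The first functional in (14) is the norm limit of $G\mapsto G(0,w)/(B(w)D(w))$ as $w\to b$, so it always gives a limit atom. The second gives a limit atom when $B(b)D(b)\ne0$, since for $h_0(b)=0$,
$$\lim_{r\to0}\frac{G(rD(b),\,b+r\gamma)}r=B(b)D(b)\big(h_1(b)+\gamma h_0'(b)\big).\tag{15}$$

### B. Estimation in a State

For a state $I$, put
$$u=\lambda\overline{D(0)}+\sum_c\sigma_c\,y(c)\,k_c,\qquad\Delta=\Gamma^\#(zB,I)\le1.$$

**Lemma 4.** *In every state,*
$$|B(0)|^2\le\|P_If\|^2\le|B(0)|^2(1+\|u\|^2),\qquad\Gamma^\#(f,I)\le|B(0)|(\|u\|+\Delta).$$
*The gain of the single move at $b$ is at least*
$$|B(0)|\big(|\langle u,e_b\rangle|-\|q\|_\infty^2\|u\|\big).$$

*Proof.* The projection of $qh_0$ onto $L^2\ominus H^2_w$ is
$$Lh_0=\sum_c\frac{\overline{\sigma_c}\,y(c)\,c\,h_0(c)}{c-w},$$
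and $\|L\|\le\|q\|_\infty$. Write $qh_0+h_1=Lh_0+h$. In the independent coordinates $(h_0,h,R)$,
$$\|G\|^2=\|h_0\|^2+\|Lh_0\|^2+\|h\|^2+\|R\|^2,$$
$$\langle G,f\rangle=B(0)\big(\langle h_0,u\rangle+h(0)\big).$$
Put $A=(1+L^*L)^{-1}$. Then $P_If=\overline{B(0)}(zB+F)$, where $F$ has coordinates $(Au,0,0)$. We have $F\perp zB$ and $\|F\|^2=\langle u,Au\rangle\le\|u\|^2$. This gives the bounds for $\|P_If\|$ and $\Gamma^\#$.

The functional $G\mapsto\langle h_0,e_b\rangle$ has norm at most one. The gain is therefore at least $|B(0)||\langle Au,e_b\rangle|$. Finally, $\|1-A\|\le\|q\|_\infty^2$. ∎

**Lemma 5.** *Suppose that $\|q\|_\infty\le1$ and that $E$ is a finite Blaschke product with $B/(DE)$ and $Bq/(DE)$ in $H^\infty$. Then*
$$\Gamma(zB,I)\le2\sup_{w\in\mathbb D}\sqrt{y(w)|E(w)|}.$$
*If $D=1$, the same bound holds for $\Gamma^*$.*

*Proof.* The function $\Phi=B(D+zq)$ belongs to $I$, and $\|\Phi\|_\infty\le2$. We have
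$$D\cdot zB=z\Phi-Bq\cdot z^2,\qquad z\cdot zB=B\cdot z^2.$$
Let $\xi$ be an eigenvector at $(\zeta,\omega)$, and put $X=|\langle zB,\xi\rangle|$. With all functions evaluated at $\omega$, (2) and (3) give
$$|D|X\le(2|\zeta|+|Bq|)\sqrt y,\qquad|\zeta|X\le|B|\sqrt y.$$
Hence $|D|X^2\le2|B|y+|Bq|\sqrt y\,X$.

By the maximum principle, $|B|$ and $|Bq|$ are at most $|DE|$. If $D(\omega)\ne0$, we obtain $X^2\le2T^2+TX$ with $T=\sqrt{y|E|}$. Thus $X\le2T$. For kernel atoms, the case $D(\omega)=0$ follows by continuity. ∎

From now on $\varepsilon>0$ is small, and all constants implied by $O(\cdot)$ and $\asymp$ are absolute. Call a step *almost maximal* if its gain is positive and at least $(1-O(\varepsilon))\Gamma^\#(f,I)$, where $I$ is the submodule before the step.

**Lemma 6.** *Suppose that a state and a point $b$ satisfy*
$$\|q\|_\infty=O(\varepsilon),\qquad\|u-\mu e_b\|+\Delta=O(\varepsilon|\mu|)\tag{16}$$
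*for some $\mu\ne0$. Then the single move at $b$ is almost maximal. If, in addition, the state $I^+$ after a double move at $b$ satisfies*
$$|b|(\|u^+\|+\Delta^+)=O\big(\varepsilon\sqrt{y(b)}\big),\tag{17}$$
*then both steps of that move are almost maximal.*

*Proof.* By Lemma 4, the first gain and $\Gamma^\#(f,I)$ both equal $|B(0)\mu|(1+O(\varepsilon))$.

Let $I'$ be the intermediate state, and let $g$ be the second gain. Applying Lemma 4 to $I'$ and $I^+$ gives
$$g^2\ge|B(0)|^2\big(1-|b|^2(1+\|u^+\|^2)\big)=|B(0)|^2y(b)(1-O(\varepsilon^2)).$$
By Lemmas 1 and 4,
$$\Gamma^\#(f,I')\le g+|B(0)b|(\|u^+\|+\Delta^+)\le(1+O(\varepsilon))g.\qquad∎$$

### C. The Construction

Put
$$\lambda=1/\varepsilon,\qquad M=\lceil\varepsilon^{-6}\rceil,\qquad r_i=1-2^{-i}\quad(i\ge0).$$
Consider the path that starts at $\varepsilon^2$ and follows the positive axis towards $1$, making one full turn around each circle $|w|=r_i$, $i\ge1$, when it reaches it.

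The *damping points* on circle $i$ are the roots of $w^{M2^i}=-r_i^{M2^i}$. We also fix $M$ distinct *initial damping points* in $(\varepsilon^2/2,\varepsilon^2)$.

Choose successive *guide points* $c_1=\varepsilon^2,c_2,\dots$ along the path. The arc from $c_j$ to $c_{j+1}$, called arc $j$, is to have length between $\varepsilon(1-|c_j|)$ and $2\varepsilon(1-|c_j|)$. This freedom lets us make the guide points distinct from each other and from the damping points.

Each arc has at most one corner, which is a right angle, so its chord is comparable to its length. Using also $k_c-k_b=k_b\,(\bar c-\bar b)w/(1-\bar cw)$, we obtain, for $b,c$ on arc $j$,
$$|\varphi_{c_j}(c_{j+1})|\asymp\varepsilon,\quad y(b)\asymp y(c_j),\quad\big\|y(c)k_c-\sqrt{y(b)}\,e_b\big\|=O\big(\varepsilon\sqrt{y(b)}\big).\tag{18}$$

The two parts of the theorem use slightly different settings.

- For (a), put $c_0=\varepsilon^4$ and $\Gamma^\#=\Gamma$, and perform all rounds of Algorithm 1.
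- For (b), fix $n$, put $c_0=\varepsilon^4/n$ and $\Gamma^\#=\Gamma^*$, and perform rounds $0,\dots,n$.

> **Algorithm 1.** Start from $I(1,1,0)$. Round $j$ consists of the following moves.
>
> 1. If $j=0$, make the double moves $(b,0)$ at the initial damping points and at $c_0$. If $j\ge1$, make them at the damping points of arc $j$.
> 2. In case (a), make the double move $\big(c_{j+1},\ \varepsilon^2/\overline{\varphi_{c_j}(c_{j+1})}\big)$, and then the single move at $c_j$.
> 3. In case (b), make the double moves $(c_{j+1},\varepsilon^2)$ and $(c_j,-\varepsilon^2)$. If $j=0$, replace the latter by $(c_0,-\lambda/y(c_0))$.

By the rules of Subsection A, round $j\ge1$ starts with
$$u=u_*+\varepsilon^2y(c_j)k_{c_j},\qquad
u_*=\begin{cases}\lambda\,\overline{c_0c_1\cdots c_{j-1}}&\text{in case (a)},\\ \lambda(1-k_{c_0})&\text{in case (b)}.\end{cases}\tag{19}$$

**Lemma 7.** *Every step of Algorithm 1 is almost maximal.*

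*Proof.* Every move of round $0$ has $|b|\le\varepsilon^2$. It starts from a state with $\|u-\lambda\|=O(1)$ and $\|q\|_\infty=O(\varepsilon^2)$. Since $\Delta\le1$, condition (16) holds with $\mu=\lambda$. The left side of (17) is $O(\varepsilon^2\lambda)=O(\varepsilon)$, so (17) holds too.

Now let $j\ge1$, and define $i\ge0$ by $r_i<|c_j|\le r_{i+1}$. Then $y(c_j)\asymp2^{-i}$, and circles $1,\dots,i$ have been completed. Before and after each move of round $j$,
$$u=u_*+\sigma y(c_j)k_{c_j}+\sigma'y(c_{j+1})k_{c_{j+1}}.$$
The pair $(\sigma,\sigma')$ is $(\varepsilon^2,0)$, $(\varepsilon^2,\nu)$ or $(0,\varepsilon^2)$. Here $|\nu|\asymp\varepsilon$ in case (a), and $\nu=\varepsilon^2$ in case (b). The term $u_*$ is as in (19), with the extra factor $\overline{c_j}$ after the last move in case (a). Thus
$$\varepsilon^2\le|\sigma+\sigma'|\asymp|\sigma|+|\sigma'|=O(\varepsilon).\tag{20}$$
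The only other nonzero weight is the one at $c_0$ in case (b). It contributes $O(\varepsilon^3)$ to $\|q\|_\infty$. Hence $\|q\|_\infty=O(\varepsilon)$.

We next estimate $u_*$. Each completed circle $l$ contains at least $2^l$ guide points, and $r_l^{2^l}\le e^{-1}$. It follows that $j\ge2^i$, and that $\|u_*\|\le\varepsilon^3e^{-i}$ in case (a). In case (b), $\|u_*\|\le2\varepsilon^3/n$ and $n\ge j\ge2^i$. In both cases,
$$\|u_*\|=O(\varepsilon^32^{-i/2}).\tag{21}$$

To estimate $\Delta$, let $E$ be the product of the $\varphi_b$ over the damping points used before round $j$. In case (a), the zeros of $D$ are distinct guide points that are zeros of $B$ and have weight zero. In case (b), $D=1$. In neither case is a damping point a pole of $q$. Thus Lemma 5 applies. We claim that
$$y(w)|E(w)|=O(2^{-i}/M).\tag{22}$$

Put $x=1-|w|$. The initial damping points give $|E(w)|\le e^{-Mx/3}$, which proves (22) for $i=0$. For $i\ge1$, circle $l\le i$ contributes to $E$ a factor of modulus at most
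$$|w|^{M2^l}+r_l^{M2^l}\le e^{-M2^lx}+e^{-M}.$$
If $x\le2^{-i}$, circle $i$ alone gives
$$y|E|\le2x\big(e^{-M2^ix}+e^{-M}\big)=O(2^{-i}/M).$$
If $2^{-l}<x\le2^{1-l}$ with $1\le l\le i$, circles $l,\dots,i$ give
$$y|E|\le2^{2-l}(2e^{-M})^{i-l+1}\le8e^{-M}2^{-i}.$$
This proves (22), and hence
$$\Delta=O(\varepsilon^32^{-i/2}).\tag{23}$$

All moves of round $j$ take place on arc $j$. By (18), (20), (21) and (23), condition (16) holds with $\mu=(\sigma+\sigma')\sqrt{y(b)}$. The same estimates after the move give (17). Lemma 6 now applies. ∎

### D. Proof of Theorem 3

Take $\varepsilon$ to be a sufficiently small absolute multiple of $1-t$. By Lemma 7, every gain is strictly larger than $t\Gamma^\#$.

We estimate $|B(0)|$ after round $n$. Let $r_i<|c_n|\le r_{i+1}$, so that $2^i\le n$. The zeros of $B$ of modulus less than $1/2$ contribute at least $c(\varepsilon)c_0^2$ to $|B(0)|$. For $1\le l\le i+1$, there are $O(M2^l)$ zeros with modulus in $[r_l,r_{l+1})$, and there are no zeros further out. Since $r_l^{2^l}\ge1/4$,
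$$|B(0)|\ge c(\varepsilon)\,c_0^2\,e^{-O(M(i+1))}\ge c'(\varepsilon)\,n^{-\beta},\qquad\beta=O(M).\tag{24}$$
At least $n$ steps have been made by then. By Lemma 4, the remainder after $n$ steps has norm at least $c'(\varepsilon)n^{-\beta}$.

In case (a), each double move takes place at a point not used before. By (15), all selected vectors are limit atoms. The construction does not depend on $n$, and (a) follows.

In case (b), the construction is a finite sequence of double moves $(b_l,\sigma_l)$, with numbers $\gamma_l$ as in (14). Replace move $l$ by the two points
$$(0,\ b_l^\delta),\qquad(\delta,\ b_l^\delta+\gamma_l\delta),\qquad\text{where }b_l^\delta=b_l+l\sqrt\delta.$$
For small $\delta>0$, all these points are distinct and lie in a fixed compact subset of $\mathbb D^2$. It remains to check that the projections converge, as Lemma 2 requires.

The polynomials $z(z-\delta)$ and
$$p_j^\delta=\prod_{l\le j}(b_l^\delta-w+\gamma_lz)$$
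vanish at the first $2j$ points. Their limits $z^2$ and $p_j^0$ generate $I_{2j}=I(B,1,q)$, because
$$p_j^0\equiv B(1+zq)\prod_{l\le j}(1-\overline{b_l}w)\pmod{z^2}.$$
Likewise, $z(z-\delta)$, $zp_j^\delta$ and $(b_{j+1}^\delta-w)p_j^\delta$ vanish at the first $2j+1$ points, and their limits generate $I_{2j+1}$.

The unit vectors of $(I_r^\delta)^\perp$ are rational functions of bounded degree whose poles stay away from the closed bidisc. They therefore form a relatively compact set as $\delta\to0$. Any limit of them is orthogonal to all polynomial multiples of the generators above, and so lies in $I_r^\perp$. Both spaces have dimension $r$. Taking limits of orthonormal bases shows that the projections converge in norm. Lemma 2 and (24) prove (b). ∎

**Corollary 1.** *Let $d\ge2$ and $0<t<1$. For every $n\ge1$ there are a nonzero linear combination $g$ of two dictionary elements and a simple $t$-realization for $g$ such that $\|g_n\|\ge c(t)\,n^{-\beta}\|g\|$.*

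*Proof.* As $\delta\to0$, the functions $g=\lambda K_0+(K_{(\delta,0,\dots,0)}-K_0)/\delta$ tend to $\lambda+z_1$. The first $n$ inequalities (1) in Theorem 3(b) are strict, and both sides are continuous in the signal. The same parameters are therefore admissible for $g$ when $\delta$ is small. ∎

## VI. Conclusion

The fast convergence of one-dimensional AFD on polynomials does not carry over to WPre-OGA on the polydisc. For every $t<1$, the algorithm can converge only algebraically on a linear polynomial. Its worst relative error on signals with two kernels also decays at most algebraically.

Rates beyond $n^{-1/2}$ do hold, for all $t\le1$, on sufficiently summable directional jets of order at most $m$ placed on an interpolating sequence. For $m\ge1$ the exponent reaches $1/2+1/(2m)$, and in two or more variables this limit is sharp for small $t$.

The lower bounds do not cover $t=1$, and the best exponent for $t$ close to one is not determined here. Theorem 3 does show that any proof of arbitrarily high algebraic rates for exact 2D-Pre-OGA on smooth signals would have to break down under every fixed relative tolerance in the maximal selection.
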